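\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Pdim}{\operatorname{Pdim}}

\title{Optimal Error Bounds for Deep Limit Model-free Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Limit Model-free method of Wu and Politis writes a response as $Y=H_0(X,Z)$, with a $d$-dimensional predictor $X$ and a $p$-dimensional uniform reference variable $Z$, and fits $H_0$ by a least squares ReLU network. For Lipschitz $H_0$ and $n$ triples $(X_i,Y_i,Z_i)$, their main theorem gives the squared error $n^{-2/(\tau+d+p)}$ for each $\tau>2$. We show that their estimator cannot be guaranteed any $\tau<2$, whereas a ridge penalty on $O(\log n)$ output weights gives the optimal value $\tau=0$. The law of $X$ is arbitrary, and no logarithm is lost when $d+p\ge3$. The bound follows from an oracle inequality that charges for network size only in proportion to the residual variance. Applying it twice, we find the minimax rates of prediction in this setting for $d\ge3$. They are $n^{-\frac{2}{d+2}(1+\frac{2}{d+p})}$ for the conditional mean and, under a bounded conditional density, $n^{-\frac{2}{d+2}(1+\frac{1}{d+p})}$ for the conditional distribution function. Both are faster than the classical rate $n^{-2/(d+2)}$.
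\end{abstract}

\section{Introduction}

A basic task in regression is to predict a future response $Y$ from a predictor $X\in\mathbb{R}^d$. The best point prediction in $L_2$ is the conditional mean $\mu(x)$, and prediction intervals are derived from the conditional distribution function $F(y|x)$. The Model-free prediction principle of \citet{politis} reaches both without an additive error model, through a transformation that links the responses to i.i.d.\ reference variables.

\citet{wu} implement this principle with a deep neural network (DNN). Their Deep Limit Model-free (DLMF) method starts from the representation
\begin{equation}\label{eq:rep}
Y=H_0(X,Z),\qquad Z\sim\mathrm{Uniform}[0,1]^p\ \text{independent of }X,
\end{equation}
and estimates $H_0$ by least squares over fully connected ReLU networks. Put $D=d+p$. For Lipschitz $H_0$ and large $n$, their Theorem 3.1 states that
\begin{equation}\label{eq:old}
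\|\widehat H-H_0\|_{L^2(X,Z)}^2\le Cn^{-\frac{2}{\tau+D}}
\quad\text{with probability at least }1-\exp\big(-n^{\frac{D}{\tau+D}}\big),\qquad\tau>2.
\end{equation}

The general theory of DNN regression stops at the same exponent. For smoothness $s$, it gives the rate $n^{-2s/(2s+D)}$ of \citet{stone} up to logarithms \citep{schmidt}, and \citet{nagler} has recently removed the logarithms. For $s=1$ this is $\tau=2$. However, \eqref{eq:rep} has no residual noise, and for noiseless data local methods reach the interpolation rate $n^{-2s/D}$ under conditions on the smoothness or the design; see \citet{kohler} and \citet{bauer}. When $2s<D$, the bounds of \citet{srebro} give this rate up to logarithms for least squares over a known H\"older ball. \citet{devore} describe the transition between the two rates for data on a grid. We know of no result in which a least squares DNN attains the interpolation rate.

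This paper makes three contributions.
\begin{itemize}
\item[(1)] We prove an oracle inequality for a penalized least squares DNN (Theorem~\ref{thm:oracle}). It improves \eqref{eq:old} to $\tau=0$, which is optimal. The estimator needs no knowledge of the smoothness or the design, and it also adapts to arbitrary moduli of continuity and to compositional structure (Theorem~\ref{thm:rates}).
\item[(2)] We prove that the original estimator has to be modified. However its width and depth are tuned, a bound that covers all unpenalized minimizers cannot have $\tau<2$ (Theorem~\ref{thm:barrier}).
\item[(3)] We show that the point prediction can be learned strictly faster than $H_0$ itself. For $2s<d$, the minimax squared error for $\mu$ is of exact order
\[
n^{-\frac{2s}{2s+d}\left(1+\frac{2s}{D}\right)}.
\]
This is polynomially smaller than both the interpolation rate $n^{-2s/D}$ and Stone's rate $n^{-2s/(2s+d)}$. For Lipschitz $H_0$ we also find the minimax rate for $F$. DNN estimators attain both rates (Theorems~\ref{thm:pred} and~\ref{thm:predlow}). To our knowledge, these two rates were not previously known for any estimator.
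\end{itemize}

Several ideas are borrowed. Sums of networks with decreasing amplitudes are used numerically by \citet{wang}, and our analysis of such sums is a chaining argument. The prediction step uses a fitted function as a control variate. For a single integral this idea goes back to \citet{bakhvalov}; see \citet{blanchet} and \citet{leluc} for i.i.d.\ nodes. Our pseudo-response is a special case of the one in \citet{kennedy}. \citet{heinrich} obtain different rates for integrals with a parameter, in a model where the nodes may be chosen. Finally, \citet{pic}, \citet{chai} and \citet{park} study optimal estimation of conditional laws from the pairs $(X_i,Y_i)$ alone.

Section~\ref{sec:mf} fixes the setting. Section~\ref{sec:dlmf} contains the estimator and its error bounds, Section~\ref{sec:pred} treats prediction, and Section~\ref{sec:conc} concludes. The proofs, followed by the published results they use, are in the Appendix.

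\section{Model-free prediction method}\label{sec:mf}

\subsection{The transformation function}

As in \citet{wu}, the variables have compact domains. After rescaling, $U=(X,Z)\in[0,1]^D$ and $Y\in[-1,1]$, where $d,p\ge1$. Let $P$ be the law of $U$, and write $\|\cdot\|$ for the norm of $L^2(P)$. The risk and the empirical risk are
\[
\RR(H)=\E(Y-H(U))^2,\qquad \RR_n(H)=\frac1n\sum_{i=1}^n(Y_i-H(U_i))^2 .
\]
The transformation function $H_0(u)=\E(Y|U=u)$ minimizes $\RR$, and $\sigma^2=\RR(H_0)$ is the residual variance. We use two sampling assumptions:
\begin{itemize}
\item[A1] The pairs $(U_i,Y_i)$ are i.i.d.\ copies of $(U,Y)\in[0,1]^D\times[-1,1]$.
\item[A2] The representation \eqref{eq:rep} holds almost surely, with $|H_0|\le1$ on the cube. In particular, $\sigma=0$.
\end{itemize}
The law of $X$ is unrestricted.

\begin{Remark}[Recorded and simulated reference variables]\label{rem:recorded}
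Under A2, each $Z_i$ is the variable that generated $Y_i$. This is the setting of \eqref{eq:old}, whose proof uses $Y=H_0(X,Z)$. It arises, for example, when the random inputs of a simulator are stored. The training algorithm of \citet{wu} instead draws the $Z_i$ independently of the data. In that case the minimizer of $\RR$ is $\E(Y|X=x)$. Theorem~\ref{thm:oracle} still applies, but its target does not depend on $z$ and so does not generate the conditional law. Our other results concern A2.
\end{Remark}

\subsection{Prediction targets and regularity}

Under A2, the two prediction targets are
\[
\mu(x)=\int H_0(x,z)\,dz,\qquad F(y|x)=\int \mathbf 1\{H_0(x,z)\le y\}\,dz .
\]
For $s>0$, let $r=\lceil s\rceil-1$. The H\"older ball $\CC^s(B)$ consists of the functions on the unit cube whose partial derivatives up to order $r$ are bounded by $B$, and whose derivatives of order $r$ are $(s-r)$-H\"older with constant $B$. Distances in the cube are taken in the maximum norm. We state explicitly when the following conditions are needed:
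\begin{itemize}
\item[B1] $H_0\in\CC^s(B)$, where $s>0$ and $B\ge2$.
\item[B2] For every $x$, the function $F(\cdot|x)$ is $\Lambda$-Lipschitz on $\mathbb R$, where $\Lambda\ge2$.
\end{itemize}
The bound \eqref{eq:old} assumes B1 with $s=1$. The constants $c,C>0$ below may depend on $d,p,s,B,\Lambda$ and the fixed branch width $W$ of our estimator. They never depend on $n$, $\sigma$, the confidence level or the law of $X$. We take $n\ge3$.

\section{Deep Limit Model-free prediction}\label{sec:dlmf}

\subsection{A penalized DLMF estimator}

Let $\NN(W,L)$ be the class of fully connected ReLU networks with at most $L$ hidden layers, at most $W$ neurons per layer, and unrestricted weights. Let $T(y)=\max\{-1,\min\{y,1\}\}$. Fix $W\ge25D+31$, and define the branch classes
\[
\mathcal G_k=\{T\circ f:\ f\in\NN(2W,2^k)\},\qquad k\ge0 .
\]
Let $m\ge0$ be an integer with $4^m\le n$. For $\theta=(c_k,g_k)_{k=0}^m$ with $c_k\in\mathbb R$ and $g_k\in\mathcal G_k$, set
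\[
H_\theta=T\Big(\sum_{k=0}^mc_kg_k\Big),\qquad
J(\theta)=\sum_{k=0}^mw_kc_k^2,\qquad w_k=(m-k+1)^2\,4^{k-m}.
\]
Our estimator is $\widehat H=H_{\hat\theta}$, where $\hat\theta$ is any measurable choice satisfying
\begin{equation}\label{eq:est}
\RR_n(H_{\hat\theta})+J(\hat\theta)\le\inf_\theta\{\RR_n(H_\theta)+J(\theta)\}+\frac1n .
\end{equation}

The branches can be evaluated one after another, while extra neurons carry the input and the running sum. Thus $H_\theta$ is itself a fully connected ReLU network, of constant width and depth $O(2^m)$. By the same observation and Theorem~\ref{cite:pdim}, there is $\kappa=\kappa(D,W)\ge1$ such that
\begin{equation}\label{eq:pdim}
\Pdim(\mathcal S_k)\le\kappa4^k,\qquad
\mathcal S_k=\Big\{t+T\Big(\sum_{j\le k}c_jg_j\Big):\ t,c_j\in\mathbb R,\ g_j\in\mathcal G_j\Big\}\supset\mathcal G_k ,
\end{equation}
where $\Pdim$ denotes the pseudo-dimension.

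The penalty has a simple motivation. A network of pseudo-dimension $v$ can fit the data and still be wrong by a constant on a set of probability about $v/n$. Branch $k$ can move the output by at most $|c_k|$, so its undetected errors cost about $c_k^24^k/n$. The penalty $J$ dominates the sum of these costs.

\subsection{The error bound}

\begin{Theorem}\label{thm:oracle}
Assume A1, and let $\mathcal A_m=\inf_\theta\{\|H_\theta-H_0\|^2+J(\theta)\}$. For every $\gamma\ge1$, with probability at least $1-e^{-\gamma}$, every solution of \eqref{eq:est} satisfies
\begin{equation}\label{eq:oracle}
\|\widehat H-H_0\|^2\le C\Big\{\mathcal A_m+\frac{\sigma^24^m}{n}+\frac{\gamma+\log n}{n}\Big\},
\end{equation}
where $C$ depends only on $D$ and $W$. Moreover, suppose that $1=a_{-1}\ge a_0\ge\dots\ge a_m\ge0$, and that for $0\le k\le m$ some $f_k\in\NN(W,2^k)$ has $|f_k-H_0|\le a_k$ $P$-almost surely. Then
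\begin{equation}\label{eq:cesaro}
\mathcal A_m\le5\sum_{k=0}^mw_ka_{k-1}^2 .
\end{equation}
\end{Theorem}

In \eqref{eq:oracle}, the complexity $4^m$ is multiplied by the average residual variance, with no logarithm. Under A2 that term vanishes, so we can use the largest admissible network.

\begin{Theorem}\label{thm:rates}
Assume A1--A2 and take $m=\lfloor\log_4n\rfloor$. Then $\|\widehat H-H_0\|\to0$ in probability for every measurable $H_0$. For every $\gamma\ge1$, with probability at least $1-e^{-\gamma}$,
\begin{equation}\label{eq:rates}
\|\widehat H-H_0\|^2\le C\Big\{r_n+\frac{\gamma+\log^3n}{n}\Big\}
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(i)] B1 holds, and $r_n=n^{-2s/D}$.
\item[(ii)] $D\ge3$, $H_0$ is continuous with modulus of continuity $\omega$, and $r_n=\omega(n^{-1/D})^2$.
\item[(iii)] $H_0=G_q\circ\dots\circ G_1$, where $G_1,\dots,G_{q-1}$ map between unit cubes, and each coordinate of $G_i$ is a $\CC^{s_i}(B)$ function of $t_i$ of its arguments, with $s_i\ge1$. Here $r_n=n^{-2\min_i(s_i/t_i)}$. In this case $W$ must exceed a constant determined by the dimensions of the $G_i$, and $C$ depends also on those dimensions, $q$ and the $s_i$.
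\end{itemize}
\end{Theorem}

\begin{Remark}[Comparison with \eqref{eq:old}]
For Lipschitz $H_0$ and $d+p\ge3$, Theorem~\ref{thm:rates} gives
\[
\|\widehat H-H_0\|^2\le Cn^{-\frac2{d+p}}\quad\text{with probability at least }1-\exp\big(-n^{1-\frac2{d+p}}\big).
\]
For $d=p=1$ it gives $n^{-1}\log^3n$, while \eqref{eq:old} is slower than $n^{-1/2}$. At the confidence level used in \eqref{eq:old}, our bound is $C(n^{-2/D}+n^{-\tau/(\tau+D)})$. This is polynomially smaller than \eqref{eq:old} for all $\tau>2$ and $D\ge2$. \citet{wu} also state a bound with $\tau>1$, but its side condition holds for only finitely many $n$.
\end{Remark}

\subsection{Optimality and the role of the penalty}

Standard arguments, of the kind used by \citet{kohler}, show that neither $n^{-2s/D}$ nor $\gamma/n$ can be reduced.

\begin{Proposition}\label{prop:low}
Let $2\le\gamma\le n$. For every estimator $\widetilde H$, there is a law satisfying A1, A2 and B1 under which $\|\widetilde H-H_0\|^2\ge c(n^{-2s/D}+\gamma/n)$ with probability at least $e^{-\gamma}$.
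\end{Proposition}

Hence Theorem~\ref{thm:rates}(i) is sharp throughout this range of $\gamma$ when $2s<D$. It is sharp for all $s$ and $D$ once $\gamma\ge\log^3n$. The next result concerns the class over which \citet{wu} minimize $\RR_n$.

\begin{Theorem}\label{thm:barrier}
There is an absolute constant $A$ with the following property. Let $U$ be uniform, let $W',L'\ge A$, and put
\[
\mathcal F=\{f\in\NN(W',L'):\|f\|_\infty\le1\},\qquad \ell_n=(n\log n)^{-\frac{2s}{2s+D}} .
\]
Then at least one of the following holds, with $c=c(s,D)$.
\begin{itemize}
\item[(a)] Some $H_0\in\CC^s(1)$ has $\|f-H_0\|^2\ge c\ell_n$ for all $f\in\mathcal F$.
\item[(b)] For $H_0(x,z)=z_1/2$ and every sample with $Y_i=H_0(U_i)$, some $f\in\mathcal F$ has $\RR_n(f)=0$ and $\|f-H_0\|^2\ge c\ell_n$.
\end{itemize}
\end{Theorem}

For $s=1$, this rules out any bound of the form \eqref{eq:old} with $\tau<2$ that holds uniformly over Lipschitz targets and over unpenalized minimizers.

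\section{Point prediction and conditional distribution}\label{sec:pred}

\subsection{A two-stage DLMF algorithm}

The original DLMF point prediction is $\int\widehat H(x,z)\,dz$. By Jensen's inequality it inherits the bound \eqref{eq:rates}. To get a faster rate, we use $\widehat H$ to remove most of the randomness from the responses, and then regress on $X$ alone. For measurable $\varphi:[-1,1]\to[-1,1]$, let $\mu_\varphi(x)=\int\varphi(H_0(x,z))\,dz$.

\begin{Algorithm}\label{alg}
The input consists of $2n$ triples $(X_i,Y_i,Z_i)$, a function $\varphi$, and an integer $m'\ge0$ with $4^{m'}\le n$.
\begin{enumerate}
\item Compute $\widehat H$ from the first $n$ triples, with $m=\lfloor\log_4n\rfloor$.
\item For $n<i\le2n$, form the pseudo-response
\[
\widetilde Y_i=\varphi(Y_i)-\varphi(\widehat H(X_i,Z_i))+\int\varphi(\widehat H(X_i,z))\,dz .
\]
\item Apply \eqref{eq:est}, with input dimension $d$ and $m=m'$, to the pairs $(X_i,\widetilde Y_i/3)$. Return $\widehat\mu_\varphi$, equal to three times the fitted network.
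\end{enumerate}
\end{Algorithm}

Let $\widehat\mu$ be the output for $\varphi(y)=y$. To estimate $F$, put $y_j=-1+2j/n$ and $\varphi_j(y)=\mathbf 1\{y\le y_j\}$. Set $\widehat F(y|x)=\widehat\mu_{\varphi_j}(x)$ for $y\in[y_j,y_{j+1})$ and $0\le j<n$.

The noise in $\widetilde Y_i$ is heteroscedastic, and we know only that it is small on average. This is exactly what Theorem~\ref{thm:oracle} requires.

\subsection{Minimax rates}

Define
\[
\lambda_1=\frac{2s}{2s+d}\Big(1+\frac{2s}{D}\Big),\qquad
\lambda_2=\frac{2}{2+d}\Big(1+\frac1D\Big).
\]

\begin{Theorem}\label{thm:pred}
Assume A1, A2 and B1, with $2s<d$.
\begin{itemize}
\item[(i)] With $m'=\lfloor\frac{d\lambda_1}{2s}\log_4n\rfloor$, we have $\E\|\widehat\mu-\mu\|^2\le Cn^{-\lambda_1}$.
\item[(ii)] If $s=1$ and B2 holds, then with $m'=\lfloor\frac{d\lambda_2}{2}\log_4n\rfloor$,
\[
\E\int_{-1}^1\|\widehat F(y|\cdot)-F(y|\cdot)\|^2\,dy\le Cn^{-\lambda_2}.
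\]
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thm:predlow}
Assume A1--A2 with $X$ uniform, and let $2s<D$. For large $n$, the following bounds hold for all estimators $\widetilde\mu$ and $\widetilde F$ based on $n$ triples.
\begin{itemize}
\item[(i)] The supremum of $\E\|\widetilde\mu-\mu\|^2$ over all $H_0$ satisfying B1 is at least $cn^{-\lambda_1}$.
\item[(ii)] For $s=1$, the supremum of $\E\int_{-1}^1\|\widetilde F(y|\cdot)-F(y|\cdot)\|^2dy$ over all $H_0$ satisfying B1--B2 is at least $cn^{-\lambda_2}$.
\end{itemize}
\end{Theorem}

\begin{Remark}[Discussion of the exponents]
The formula for $\lambda_1$ joins three classical exponents. It gives the interpolation exponent $2s/d$ at $p=0$, Bakhvalov's exponent $1+2s/p$ at $d=0$, and Stone's exponent as $p\to\infty$.

As an example, take $s=1$, $d=5$ and $p=3$. The exponent in \eqref{eq:old} is below $1/5$. The classical exponent from the pairs $(X_i,Y_i)$ is $2/7$, both for $\mu$ and for $F$ \citep{stone,pic}. Our exponents are $1/4$ for $H_0$, $9/28$ for $F$ and $5/14$ for $\mu$.
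\end{Remark}

\begin{Remark}[Implementation]
The integral in Step 2 may be replaced by an average over $n$ fresh draws of $Z$ for each $i$. This preserves the conditional mean of $\widetilde Y_i$ and adds at most $1/n$ to its variance. One can also select $m'$ on a further validation sample of size $n$, so that $s$ need not be known. By Theorem 7.1 of \citet{gyorfi}, this costs a constant factor and an additive $O(n^{-1}\log n)$. Neither change affects the rates.
\end{Remark}

\section{Conclusion}\label{sec:conc}

Penalizing $O(\log n)$ output weights moves the DLMF error bound from $\tau>2$ to the optimal $\tau=0$. A second fit of the same kind gives minimax estimates of the point prediction and the conditional distribution.

Like \eqref{eq:old}, these results require recorded reference variables and concern near-global minimizers; we make no claim about gradient descent. The upper bounds for prediction require $2s<d$, which for Lipschitz $H_0$ means $d\ge3$. We have not determined the prediction rates for $2s\ge d$, and we do not address the pertinence of bootstrap prediction intervals.

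\appendix
\section{Proofs}

Write $P_n$ for the empirical measure and $\|\cdot\|_n$ for the norm of $L^2(P_n)$. Put $\xi=Y-H_0(U)$, and
\[
\rho(\theta)^2=\|H_\theta-H_0\|^2+J(\theta),\qquad
\nu(\theta)=\frac1n\sum_{i=1}^n\xi_i\,(H_\theta-H_0)(U_i).
\]
All network classes are continuously parametrized by finitely many real numbers, so the usual measurability conditions hold. The first two lemmas assume only A1, and $\gamma\ge1$.

\begin{Lemma}\label{lem:iso}
There is $C_1\ge1$ such that, with probability at least $1-e^{-\gamma}$, all $\theta$ satisfy
\[
\rho(\theta)^2\le C_1\Big\{\|H_\theta-H_0\|_n^2+J(\theta)+\frac{\gamma+\log n}{n}\Big\}.
\]
\end{Lemma}

\begin{proof}
Let $\delta_k=(4^k/n)\log(en/4^k)$ for $0\le k\le m$. The function $x\log(e/x)$ increases on $(0,1]$, and $4^k/n\le4^{k-m}$. Hence
\begin{equation}\label{eq:delta}
\delta_k\le4^{k-m}\{1+(m-k)\log4\}\le w_k,\qquad
\frac{\delta_{k+1}}{\delta_k}\ge\frac4{1+\log4}>\frac32\quad(k<m).
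\end{equation}
For a given $\theta$, define
\[
S_k=\sum_{j\le k}c_jg_j,\qquad b_k=\sum_{j>k}|c_j|,\qquad \Delta_k=|T(S_k)-H_0|,\qquad\Delta=\Delta_m .
\]
Then $|\Delta-\Delta_k|\le b_k$ everywhere.

Let $\mathcal D_k$ be the family of sets $\{\Delta_k>2t\}$, as $\theta$ and $t>0$ vary. Each such set is the union of $\{T(S_k)-2t>H_0\}$ and $\{T(-S_k)-2t>-H_0\}$. By \eqref{eq:pdim}, each of these two families has VC dimension at most $\kappa4^k$. Sauer's lemma and the inequality $\sum_{i\le v}\binom{2n}{i}\le x^{-v}e^{2nx}$, with $x=4^k/n$, show that $\mathcal D_k$ has at most $\exp(4\kappa n\delta_k)$ traces on $2n$ points. By Theorem~\ref{cite:emp}(a) and a union bound over $k$, with probability at least $1-e^{-\gamma}$,
\[
P(E)\le2P_n(E)+C\Big\{\delta_k+\frac{\gamma+\log n}{n}\Big\}\qquad\text{for all }k\le m,\ E\in\mathcal D_k .
\]

Work on this event. For $t>0$, let $k(t)$ be the least $k\ge0$ with $b_k\le t$; it exists because $b_m=0$. We have $\{\Delta>3t\}\subset\{\Delta_{k(t)}>2t\}\subset\{\Delta>t\}$, and therefore
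\[
P(\Delta>3t)\le2P_n(\Delta>t)+C\Big\{\delta_{k(t)}+\frac{\gamma+\log n}{n}\Big\}.
\]
Integrate against $2t\,dt$ over $(0,1)$. Since $\Delta\le2$, and since $k(t)=k\ge1$ forces $t<b_{k-1}$, we get
\[
\tfrac19\|\Delta\|^2\le2\|\Delta\|_n^2+C\Big\{\delta_0+\sum_{k=1}^m\delta_kb_{k-1}^2+\frac{\gamma+\log n}{n}\Big\}.
\]
By \eqref{eq:delta}, $\sqrt{\delta_k}\,b_{k-1}\le\sum_{j\ge k}(2/3)^{(j-k)/2}\sqrt{\delta_j}\,|c_j|$. Young's convolution inequality then gives
\[
\sum_{k=1}^m\delta_kb_{k-1}^2\le\big(1-\sqrt{2/3}\big)^{-2}\sum_j\delta_jc_j^2\le30J(\theta).
\]
As $\delta_0=\log(en)/n$, the lemma follows.
\end{proof}

\begin{Lemma}\label{lem:mult}
Let $\varepsilon\in(0,1)$ and $r_0^2=(\sigma^24^m+\gamma)/n$. With probability at least $1-e^{-\gamma}$, all $\theta$ satisfy $\nu(\theta)\le\varepsilon\rho(\theta)^2+C_\varepsilon r_0^2$.
\end{Lemma}

\begin{proof}
Let $\Sigma(r)=\sup\{\nu(\theta):\rho(\theta)\le r\}$. Radii for which this set is empty can be ignored. Let $e_i$ be independent random signs, and put
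\[
\Gamma_k=\sup_{g\in\mathcal G_k}\Big|\frac1n\sum_ie_i\xi_ig(U_i)\Big| .
\]
By \eqref{eq:pdim} and Theorem~\ref{cite:emp}(c), $\E\Gamma_k^2\le C\sigma^24^k/n$.

Since $\E(\xi|U)=0$, the term $n^{-1}\sum_i\xi_iH_0(U_i)$ contributes nothing to $\E\Sigma(r)$, and we may symmetrize. We then remove $T$ by the contraction principle, applied to the $1$-Lipschitz maps $t\mapsto\xi_iT(t/\xi_i)$ for $\xi_i\ne0$. With the Cauchy--Schwarz inequality, this gives
\[
\E\Sigma(r)\le2\,\E\sup_{J(\theta)\le r^2}\sum_k|c_k|\Gamma_k
\le2r\Big(\sum_k\frac{\E\Gamma_k^2}{w_k}\Big)^{1/2}\le Cr\sqrt{\frac{\sigma^24^m}{n}} .
\]
The last step uses $\sum_k4^k/w_k\le4^m\sum_{j\ge1}j^{-2}$.

When $\rho(\theta)\le r$, the variable $\xi(H_\theta-H_0)(U)$ is centered and bounded by $4$. Its variance is at most $r^2$, because $\E(\xi^2|U)\le1$. Apply Theorem~\ref{cite:emp}(d) with $r=2^jr_0$ and $x=(j+2)\gamma$, for each $j\ge0$. The failure probabilities sum to at most $e^{-\gamma}$. Outside the failure events,
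\[
\Sigma(2^jr_0)\le C(j+2)2^jr_0^2\le(\varepsilon4^{j-1}+C_\varepsilon)r_0^2\qquad\text{for all }j\ge0 .
\]
Given $\theta$, take the least $j\ge0$ with $\rho(\theta)\le2^jr_0$. Then $4^{j-1}r_0^2\le\rho(\theta)^2+r_0^2$, which proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oracle}}]
Fix a nonrandom $\bar\theta$ with $\rho(\bar\theta)^2\le\mathcal A_m+1/n$. The variable $(Y-H_{\bar\theta}(U))^2-\xi^2$ is bounded by $4$ in absolute value. Its mean is $\|H_{\bar\theta}-H_0\|^2$, and its second moment is at most $16$ times its mean. By Bernstein's inequality, with probability at least $1-e^{-\gamma}$,
\[
\RR_n(H_{\bar\theta})-\RR_n(H_0)\le2\|H_{\bar\theta}-H_0\|^2+C\gamma/n .
\]
For every $\theta$ we have $\RR_n(H_\theta)-\RR_n(H_0)=\|H_\theta-H_0\|_n^2-2\nu(\theta)$. So \eqref{eq:est} implies
\[
\|\widehat H-H_0\|_n^2+J(\hat\theta)\le2\mathcal A_m+2\nu(\hat\theta)+C\gamma/n .
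\]
Insert this into Lemma~\ref{lem:iso}, and use Lemma~\ref{lem:mult} with $\varepsilon=1/(4C_1)$. With probability at least $1-3e^{-\gamma}$,
\[
\rho(\hat\theta)^2\le\tfrac12\rho(\hat\theta)^2+C\Big\{\mathcal A_m+\frac{\sigma^24^m+\gamma+\log n}{n}\Big\}.
\]
Replacing $\gamma$ by $\gamma+\log3$ proves \eqref{eq:oracle}.

For \eqref{eq:cesaro}, put $f_{-1}=0$, $c_k=2a_{k-1}$ and $g_k=T((f_k-f_{k-1})/c_k)\in\mathcal G_k$, with $g_k=0$ if $c_k=0$. Almost surely $|f_k-f_{k-1}|\le c_k$, so $\sum_kc_kg_k=f_m$. Hence $\mathcal A_m\le a_m^2+4\sum_kw_ka_{k-1}^2$. Finally, $a_m^2\le w_ma_{m-1}^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rates}}]
Here $\sigma=0$ and $n/4<4^m\le n$, so it suffices to bound $\mathcal A_m$.

Lipschitz functions are dense in $L^2(P)$. By Theorem~\ref{cite:approx}(a), for every $\varepsilon>0$ there are $k$ and $g\in\mathcal G_k$ with $\|g-H_0\|^2\le\varepsilon$. Using this branch alone gives $\mathcal A_m\le\varepsilon+w_k$, and $w_k\to0$ as $m\to\infty$. This proves consistency.

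Suppose now that \eqref{eq:cesaro} applies with $a_k=\min\{1,C4^{-\alpha k}\}$; the value $1$ is always attained by $f_k=0$. Then, for any $m$,
\begin{equation}\label{eq:Am}
\mathcal A_m\le C4^{-2\alpha m}\sum_{j=0}^m(j+1)^24^{-(1-2\alpha)j}\le
\begin{cases}C4^{-2\alpha m},&\alpha<1/2,\\ C(m+1)^34^{-m},&\alpha\ge1/2.\end{cases}
\end{equation}
In case (i), Theorem~\ref{cite:approx}(a) provides such $a_k$ with $\alpha=s/D$.

In case (iii), let $\alpha=\min_i s_i/t_i$. Approximate each coordinate of each $G_i$ within $CL^{-2\alpha}$ by a network of depth $L$. Clip the intermediate outputs to $[0,1]$, and compose. All the $G_i$ are Lipschitz, so the total error is at most $CL^{-2\alpha}$. The width is bounded and the depth is at most $q(L+1)$. Thus \eqref{eq:Am} applies again.

In case (ii), we use $\omega(tr)\le(1+t)\omega(r)$. It implies that
\[
H^h(u)=\inf_v\{H_0(v)+h^{-1}\omega(h)\|u-v\|_\infty\}
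\]
is within $\omega(h)$ of $H_0$. Also, $H^h-H^h(0)\in\CC^1(\omega(h)/h)$. Taking $h=4^{-k/D}$ and applying Theorem~\ref{cite:approx}(a), we may use $a_k=\min\{1,C\omega(4^{-k/D})\}$. Then $a_{k-1}\le C4^{(m-k)/D}\omega(n^{-1/D})$ for $1\le k\le m$, so
\[
\mathcal A_m\le5w_0+C\omega(n^{-1/D})^2\sum_{j\ge0}(j+1)^24^{-(1-2/D)j}.
\]
The series converges for $D\ge3$, and $w_0\le Cn^{-1}\log^2n$.
\end{proof}

\paragraph{Bump functions.}
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For a vector $u$, write $\psi(u)=\prod_j\psi(u_j)$. Consider a sum of translates of $\psi(\cdot/h)$, where $h\le1$, with bounded overlap and coefficients in $[-1,1]$. Its derivatives of order $j$ are $O(h^{-j})$, so it belongs to $\CC^s(Ch^{-s})$.

In particular, split $[0,1]^D$ into $N=K^D$ equal cubes with centers $u_l$. For a small constant $\epsilon>0$, the functions
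\begin{equation}\label{eq:bumps}
H_\zeta(u)=a\sum_{l=1}^N\zeta_l\,\psi(2K(u-u_l)),\qquad a=\epsilon K^{-s},\quad\zeta\in\{-1,1\}^N,
\end{equation}
lie in $\CC^s(1)$. Under the uniform law, each summand has squared norm at least $a^22^{-D}/N$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:low}}]
It suffices to treat the two terms separately. First let $U$ be uniform, take $K=\lceil(2n)^{1/D}\rceil$ in \eqref{eq:bumps}, and draw $\zeta$ uniformly. At least $N/2$ cubes contain no sample point. Given the data, their signs are independent and uniform. On each such cube, at least one of the two signs gives squared error at least $a^22^{-D}/N$. Hence $\|\widetilde H-H_\zeta\|^2\ge a^22^{-D}/4$ with probability at least $1/2\ge e^{-\gamma}$. The same then holds for some fixed $\zeta$.

Next let $X=(1,0,\dots,0)$ with probability $q=\gamma/(4n)$, and $X=0$ otherwise. The targets $H_0=\pm x_1$ are at distance $2\sqrt q$. They produce the same data when all $X_i=0$, an event of probability $(1-q)^n\ge e^{-\gamma/2}$. For one of the two targets, the squared error is therefore at least $q$ with probability at least $\frac12e^{-\gamma/2}\ge e^{-\gamma}$.
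\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:barrier}}]
Put $v=(W'L')^2$. By Theorem~\ref{cite:pdim}, $\Pdim(\mathcal F)\le Cv\log(ev)$.

Suppose first that $v\le n\ell_n$. We follow the packing argument of \citet{maiorov}. By the Varshamov--Gilbert bound, there are at least $e^{N/8}$ sign vectors at mutual Hamming distance at least $N/4$. The corresponding functions \eqref{eq:bumps} are at mutual distance at least $a2^{-D/2}$. Assume that each lies within $a2^{-D/2}/4$ of a member of $\mathcal F$. Clip these members to $[-a,a]$, which increases neither their errors nor the pseudo-dimension, and divide by $a$. We obtain $e^{N/8}$ functions bounded by $1$ and separated by $2^{-D/2}/2$. Theorem~\ref{cite:emp}(b) then forces $K^D\le C'v\log(ev)$.

Choose the least $K$ that violates this inequality. Some $H_\zeta$ is then at squared distance at least $c(v\log(ev))^{-2s/D}$ from $\mathcal F$. Since $v\log(ev)\le C(n\log n)^{D/(2s+D)}$, this gives (a).

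Suppose next that $v>n\ell_n$. By Theorem~\ref{cite:approx}(b), the class $\NN(W'-1,L'-2)$ approximates every $1$-Lipschitz function on $[0,1]$ within $\eta=C/v$, where $C$ is absolute. For large $A$ we have $\eta\le1/48$. Split $[0,1]$ into $M=\lceil24\eta n\rceil$ equal intervals. One of them, $I$, has at most $n/M$ of the values $Z_{i,1}$ in its interior. Let $\varpi$ map $I$ affinely onto $[0,1]$, and extend it continuously by constants. The set $E=\{0,1\}\cup\{\varpi(Z_{i,1}):i\le n\}$ has at most $n/M+2$ points. Choose $g\in\NN(W'-1,L'-2)$ within $\eta$ of $\operatorname{dist}(\cdot,E)$, and put
\[
f(x,z)=\frac{z_1}2+\frac12\min\Big\{1,\frac{(g(\varpi(z_1))-\eta)_+}{\eta}\Big\}.
\]
The map $\varpi$ and the final clipping take one hidden layer each, and one neuron per layer carries $z_1$. Thus $f\in\mathcal F$. The second term vanishes at every sample point, so $\RR_n(f)=0$. It equals $1/2$ wherever $\operatorname{dist}(\varpi(z_1),E)\ge3\eta$. That set has measure at least $\{1-6\eta(n/M+2)\}/M\ge1/(2M)$. Hence $\|f-H_0\|^2\ge1/(8M)\ge c\min\{1,v/n\}\ge c\ell_n$, which is (b).
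\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pred}}]
Since $2s<D$, integrating the tail bound in Theorem~\ref{thm:rates} gives
\begin{equation}\label{eq:stage1}
\E\|\widehat H-H_0\|^2\le Cn^{-2s/D}.
\end{equation}
Condition on the first $n$ triples. The pairs $(X_i,\widetilde Y_i/3)$ satisfy A1 in dimension $d$. Because $Z$ is uniform and independent of $X$,
\[
\E(\widetilde Y|X)=\mu_\varphi(X),\qquad
\E(\widetilde Y-\mu_\varphi(X))^2\le\|\varphi\circ H_0-\varphi\circ\widehat H\|^2 .
\]
Suppose that $\mu_\varphi\in\CC^s(C)$, and put $V=4^{m'}$. Apply Theorem~\ref{thm:oracle}, together with \eqref{eq:Am} for $\alpha=s/d<1/2$. Integrating the tail and removing the conditioning gives
\begin{equation}\label{eq:stage2}
\E\|\widehat\mu_\varphi-\mu_\varphi\|^2\le
C\Big\{V^{-2s/d}+\frac Vn\,\E\|\varphi\circ H_0-\varphi\circ\widehat H\|^2+\frac{\log n}n\Big\}.
\end{equation}
Since $d\le D$, we have $\lambda_1\le2s/d<1$. When $s=1$, we also have $\lambda_2<\lambda_1$. So both choices of $m'$ satisfy $V\le n$, and the last term of \eqref{eq:stage2} is negligible.

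(i) Integration in $z$ preserves the H\"older bounds, so $\mu\in\CC^s(B)$. By \eqref{eq:stage1}, the first two terms of \eqref{eq:stage2} are at most $C(V^{-2s/d}+Vn^{-1-2s/D})$. With $V\asymp n^{d\lambda_1/(2s)}$, both are of order $n^{-\lambda_1}$.

(ii) Conditions B1--B2 give $|F(y|x)-F(y|x')|\le\Lambda B\|x-x'\|_\infty$. Hence \eqref{eq:stage2} applies to each $\varphi_j$, with $s=1$. Counting the grid points between two numbers $y$ and $y'$ shows that
\[
\frac1n\sum_{j=0}^{n-1}(\varphi_j(y)-\varphi_j(y'))^2\le\frac{|y-y'|}2+\frac1n .
\]
By \eqref{eq:stage1}, the average over $j$ of $\E\|\varphi_j\circ H_0-\varphi_j\circ\widehat H\|^2$ is thus at most $Cn^{-1/D}$. Using B2 between the grid points, we get
\begin{align*}
\E\int_{-1}^1\|\widehat F(y|\cdot)-F(y|\cdot)\|^2dy
&\le\frac4n\sum_{j=0}^{n-1}\E\|\widehat\mu_{\varphi_j}-\mu_{\varphi_j}\|^2+\frac{16\Lambda^2}{n^2}\\
&\le C\Big\{V^{-2/d}+Vn^{-1-1/D}+\frac{\log n}n\Big\}.
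\end{align*}
With $V\asymp n^{d\lambda_2/2}$, this is $O(n^{-\lambda_2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:predlow}}]
The data contain no observation noise, so we build a substitute for it into a prior on $H_0$. The prior has signal bumps and nuisance bumps. A change in one signal coefficient can be cancelled at all sample points by changing nuisance coefficients. We show that this barely alters the prior, while it moves the prediction target.

\emph{Step 1: the prior.} Let $h=n^{-1/D}$ and $h_l=2^{-l}h$, and fix $s'\in(s,D/2)$. The constants $\epsilon,t,\beta\in(0,1)$ are chosen below. The nuisance bumps are
\[
\psi_{l,v}(u)=\epsilon h^s2^{-ls'}\psi((u-v)/h_l),\qquad l\ge0,\quad v\in h_l\mathbb Z^D .
\]
The baseline $H^\circ$, the scale $b$ and the signal bumps $\phi$ are, in the two cases,
\begin{align*}
\text{(i)}\quad&H^\circ=0,& b&=\beta h^{\frac{2s+D}{2s+d}},& \phi(x,z)&=\epsilon b^s\psi\Big(\frac{x-\bar x}b\Big);\\
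\text{(ii)}\quad&H^\circ=z_1-\tfrac12,& b&=\beta h^{\frac{D+1}{d+2}},& \phi(x,z)&=\epsilon b\,\psi\Big(\frac{x-\bar x}b\Big)\psi\Big(\frac{z_1-\bar z}h\Big).
\end{align*}
Here $\bar x$ ranges over the centers of $\lfloor1/(2b)\rfloor^d$ cubes of side $2b$ in $[0,1]^d$ with disjoint interiors. Likewise, $\bar z$ ranges over the centers of $\lfloor1/(2h)\rfloor$ intervals of length $2h$ in $[0,1]$ with disjoint interiors. Each $\phi$ is supported in a box $S$, of volume $|S|=(2b)^d$ in case (i) and $|S|=2h(2b)^d$ in case (ii). In both cases,
\begin{equation}\label{eq:scales}
b\le\beta h,\qquad n|S|(b/h)^{2s}\le2^{d+1}.
\end{equation}

Let
\[
H_\eta=H^\circ+\sum_\phi\eta_\phi\,\phi+\sum_{l,v}\eta_{l,v}\,\psi_{l,v},
\]
and write $\mu_\eta$ and $F_\eta$ for the corresponding targets. Under the prior $\Pi$, the coefficients are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$.

The nuisance bumps of level $l$ contribute at most $C\epsilon2^{-l(s'-s)}$ to the H\"older norm, and the signal bumps contribute at most $C\epsilon$. Also, $\|H_\eta-H^\circ\|_\infty\le C\epsilon h^s$. Fix $\epsilon\le1/16$, independently of $\beta$, so small that
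\begin{equation}\label{eq:small}
H_\eta-H^\circ\in\CC^s(1/2),\qquad\|H_\eta-H^\circ\|_\infty\le h^s/16 .
\end{equation}
Then $|H_\eta|\le1$ and B1 holds. In case (ii), $H_\eta$ increases in $z_1$ with slope at least $1/2$, so B2 holds too.

The square root of the coefficient density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. Squared Hellinger distance is subadditive over products. Hence, for a finitely supported vector $\vartheta$, the law $\Pi'$ of $\eta-\vartheta$ satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}(\Pi,\Pi')\le\tfrac\pi2\|\vartheta\|_2 .
\end{equation}

\emph{Step 2: a shift that leaves the data unchanged.} Let $R_i$ be the distance from $U_i$ to the nearest other sample point. Let $l_i$ be the least $l\ge0$ with $2h_l\le R_i$, and let $v_i$ be a point of $h_{l_i}\mathbb Z^D$ nearest to $U_i$. The function $\psi((\cdot-v_i)/h_{l_i})$ equals $1$ at $U_i$ and $0$ at every other sample point. In particular, the pairs $(l_i,v_i)$ are distinct. Moreover,
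\[
\Pp(l_i>l\,|\,U_i)\le n(4h_l)^D=4^D2^{-lD}.
\]
Since $2s'<D$, it follows that $\E(4^{s'l_i}|U_i)\le C_2$ for a constant $C_2$.

Fix one signal bump $\phi$, with box $S$. By Markov's inequality, the event
\[
\Omega=\Big\{\sum_{i:U_i\in S}4^{s'l_i}\le2C_2n|S|\Big\}
\]
has probability at least $1/2$. It depends only on the design $U_1,\dots,U_n$. Fix a design in $\Omega$. Define $\vartheta_\phi=t$ and $\vartheta_{l_i,v_i}=-t\phi(U_i)2^{l_is'}/(\epsilon h^s)$ for $U_i\in S$, and let all other coordinates of $\vartheta$ be zero. Then
\[
H_{\eta+\vartheta}=H_\eta+t\phi-G,\qquad
G(u)=t\sum_{i:U_i\in S}\phi(U_i)\,\psi((u-v_i)/h_{l_i})\ge0 .
\]
Since $G=t\phi$ at every sample point, $\eta$ and $\eta+\vartheta$ produce the same data. By \eqref{eq:scales},
\[
\|\vartheta\|_2^2\le t^2\{1+2C_2n|S|(b/h)^{2s}\}\le t^2(1+2^{d+2}C_2).
\]
Fix $t$ so that this is at most $\pi^{-2}$. By \eqref{eq:tv}, the measure $\Pi\wedge\Pi'$ then has mass at least $1/2$.

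At most $2C_2n|S|$ sample points lie in $S$. Hence, for every $x$,
\[
\int G(x,z)\,dz\le t\epsilon b^s\cdot2C_2n|S|(2h)^p=2^{p+1}C_2\,t\epsilon b^s|S|h^{-d}.
\]
As $b\le\beta h$, we can fix $\beta$ so small that
\begin{equation}\label{eq:G}
\int G(x,z)\,dz\le t\epsilon b^s/2\ \text{ in case (i)},\qquad
\int G(x,z)\,dz\le t\epsilon bh/8\ \text{ in case (ii)}.
\end{equation}

\emph{Step 3: the shift moves the target.} Suppose that all coordinates of $\eta$ and $\eta+\vartheta$ lie in $[-1,1]$. This holds $(\Pi\wedge\Pi')$-almost everywhere. Let $Q=\bar x+[-b/2,b/2]^d$.

In case (i), \eqref{eq:G} gives $\mu_{\eta+\vartheta}-\mu_\eta\ge t\epsilon b^s/2$ on $Q$. The squared $L^2$ distance between the two targets on the cell $Q$ is thus at least $\varrho:=cb^{2s+d}$.

In case (ii), let $I=\bar z-\frac12+[-h/4,h/4]$ and $\chi(y)=\int_{-\infty}^y\mathbf 1_I$. The function $\chi$ is nondecreasing and $1$-Lipschitz. For $x\in Q$,
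\begin{align*}
\int_I\{F_\eta(y|x)-F_{\eta+\vartheta}(y|x)\}\,dy
&=\int\{\chi(H_{\eta+\vartheta})-\chi(H_\eta)\}\,dz\\
&\ge\int\{\chi(H_\eta+t\phi)-\chi(H_\eta)\}\,dz-\int G\,dz .
\end{align*}
The first integrand on the last line is nonnegative. When $|z_1-\bar z|\le h/8$, we have $\phi=\epsilon b\le h/16$. By \eqref{eq:small}, both $H_\eta$ and $H_\eta+t\phi$ then lie in $I$, so the integrand equals $t\epsilon b$. With \eqref{eq:G}, the displayed quantity is at least $t\epsilon bh/4-t\epsilon bh/8=t\epsilon bh/8$. By the Cauchy--Schwarz inequality, the squared $L^2$ distance between the two targets on the cell $Q\times I$ is at least $\varrho:=cb^{d+2}h$.

\emph{Step 4: summing over the cells.} For the fixed design, let $\mathcal L(\eta)$ be the squared error of the estimator on the cell when $H_0=H_\eta$. If the estimator is randomized, condition also on its randomness. The estimate is the same under $\eta$ and $\eta+\vartheta$, so $\mathcal L(\eta)+\mathcal L(\eta+\vartheta)\ge\varrho/2$ almost everywhere for $\Pi\wedge\Pi'$. Therefore
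\[
2\int\mathcal L\,d\Pi=\int\mathcal L(\eta)\,d\Pi(\eta)+\int\mathcal L(\eta+\vartheta)\,d\Pi'(\eta)\ge\frac\varrho4 .
\]
Since $\Pp(\Omega)\ge1/2$, each cell contributes at least $\varrho/16$ to the Bayes risk. The cells are disjoint. Their number is of order $b^{-d}$ in case (i) and $b^{-d}h^{-1}$ in case (ii). The Bayes risk is thus at least $cb^{2s}\asymp n^{-\lambda_1}$ in case (i), and at least $cb^2\asymp n^{-\lambda_2}$ in case (ii).
\end{proof}

We finish by stating the published results used above.

\begin{Theorem}[Approximation]\label{cite:approx}
\leavevmode
\begin{itemize}
\item[(a)] \citep{siegel} For $f\in\CC^s(B)$ on $[0,1]^D$ and $L\ge1$, some $g\in\NN(25D+31,L)$ satisfies $\|f-g\|_\infty\le C(s,D)BL^{-2s/D}$. This is the uniform-norm case of his theorem for the Besov space $B^s_\infty(L_\infty)$, into which the H\"older space embeds.
\item[(b)] \citep[Theorem 1.1]{shen} For a $1$-Lipschitz $f$ on $[0,1]$ and integers $N,L\ge1$, some $g\in\NN(81(N+1),12L+16)$ satisfies $\|f-g\|_\infty\le19(NL)^{-2}$.
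\end{itemize}
\end{Theorem}

\begin{Theorem}[\citealp{bartlett}]\label{cite:pdim}
A ReLU architecture with $\Upsilon$ parameters, $N$ neurons and $L$ layers has pseudo-dimension at most $C\Upsilon\min\{L\log\Upsilon,N\}$, where $C$ is absolute.
\end{Theorem}

\begin{Theorem}[Empirical processes]\label{cite:emp}
For i.i.d.\ observations, the following hold with absolute constants.
\begin{itemize}
\item[(a)] (Vapnik and Chervonenkis; see \citealp[Theorem 5.1]{boucheron}.) Suppose that a family of sets has at most $M$ traces on any $2n$ points. With probability at least $1-\delta$, all its members satisfy $P(E)\le2P_n(E)+4\log(4M/\delta)/n$.
\item[(b)] \citep[Theorem 2.6.7]{vdv} Let $\mathcal G$ be bounded by $1$, with pseudo-dimension at most $v$, where $v\ge1$. For every probability measure $Q$ and $0<\varepsilon<1$, its $L^2(Q)$ covering number at radius $\varepsilon$ is at most $\exp\{Cv\log(e/\varepsilon)\}$.
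\item[(c)] (\citealp[Theorem 2.14.1]{vdv}, with envelope $|\xi|$ and the entropy bound (b).) For such a class and independent random signs $e_i$,
\[
\E\sup_{g\in\mathcal G}\Big|\frac1n\sum_ie_i\xi_ig(U_i)\Big|^2\le\frac{Cv\,\E\xi^2}n .
\]
\item[(d)] \citep{bousquet} Let $\Sigma=\sup_fP_nf$, where $f$ ranges over a separable class of centered functions bounded by $M$ with variances at most $r^2$. With probability at least $1-e^{-x}$, we have $\Sigma\le C(\E\Sigma+r\sqrt{x/n}+Mx/n)$.
\end{itemize}
\end{Theorem}

\end{document}
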